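# POLYNOMIAL APPROXIMATION PRESERVING RIDGE FUNCTIONS ON CONVEX BODIES

Claude

*Autonomous unpublished manuscript*

We consider linear operators that map functions on a convex body $K\subset\mathbb R^d$, $d\ge2$, to polynomials of degree at most $s$ and carry every ridge function to a ridge function with the same direction. For $1\le q\le p\le\infty$, such operators can approximate the Sobolev class $W_p^r$ in $L_q$ with the Jackson order $s^{-r}$ if and only if $K$ is an ellipsoid. On every other body a power of $s$ is lost. On a simplex the best order is $s^{-2r/(d+1)}$, exactly for $q\le2\le p$ and up to a factor $s^{o(1)}$ for the other $q\le p$. If the operators on a simplex are to be uniformly bounded in $L_2$ and to reproduce polynomials of degree $k$, the least possible $s$ is of order $k^d$.

## 1. Introduction

Let $K\subset\mathbb R^d$, $d\ge2$, be a compact convex set with nonempty interior, and let $h(\xi)=\max_{x\in K}\xi\cdot x$ be its support function. We write $\|\cdot\|_q$ for the norm of $L_q=L_q(K)$ and $W_p^r$, $r\in\mathbb N$, for the unit ball of the Sobolev space on $K$. Let $\mathcal P_s$ be the space of polynomials of degree at most $s$. For $a\in\mathbb S^{d-1}$, let $R(a)$ be the space of ridge functions $g(a\cdot x)$, and let $R_n$ be the set of sums of $n$ ridge functions. A linear operator $T$ with values in $\mathcal P_s$ is called *ridge-preserving* if
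$$f\in R(a)\quad\Longrightarrow\quad Tf\in R(a)\qquad\text{for every } a\in\mathbb S^{d-1}.$$

On the ball, the orthogonal projection onto $\mathcal P_s$ is ridge-preserving; see Logan and Shepp [12], Petrushev [15], and Maiorov [13, 14]. This fact underlies Maiorov's lower bound $cn^{-r/(d-1)}$ for the deviation of $W_p^r$ from $R_n$, since it allows one to replace $R_n$ by a family with finitely many parameters. Geuchen, Salanevich, Schavemaker, and Voigtlaender [10] found a gap in the argument of [14]. They closed it by using de la Vallée Poussin means, which are also ridge-preserving and are uniformly bounded in $L_1$.

We ask whether other convex bodies have such operators, and how much accuracy it costs to preserve ridge functions. Put
$$\mathcal E_s(W_p^r)_q=\inf_T\ \sup_{f\in W_p^r}\|f-Tf\|_q,$$
where $T$ runs over the ridge-preserving operators from the Sobolev space to $\mathcal P_s$. For $1\le k\le s$, let $\Lambda_q(k,s)$ be the infimum of $\|T\|_{L_q\to L_q}$ over the ridge-preserving operators $T\colon L_q\to\mathcal P_s$ that act as the identity on $\mathcal P_k$.

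Ridge-preserving operators exist on every convex body. Examples are averaged Taylor polynomials [6] and, on smooth functions, Kergin interpolation [11]. Calvi and Filipsson [2] described the projectors of this kind, which are those that preserve homogeneous differential equations with constant coefficients; see also [5]. Two earlier results single out ellipsoids for particular operators. Eaton's characterization of spherical distributions [7] implies that the orthogonal projection onto $\mathcal P_1$ is ridge-preserving only on ellipsoids. The closest result to ours is that of Bloom and Calvi [1]: a real convex compact set admits nodes for which Kergin interpolation converges for all functions holomorphic near the set only if it is a possibly degenerate ellipse. We have found no earlier estimates showing how $\mathcal E_s$ or $\Lambda_q$ depends on $K$.

**Theorem 1.** *Let $1\le q\le p\le\infty$. If $K$ is an ellipsoid, then $\mathcal E_s(W_p^r)_q\asymp s^{-r}$. Otherwise there is a number $\gamma<1$, depending only on $K$, such that*
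$$\mathcal E_s(W_p^r)_q\ge c\,s^{-\gamma r}.$$

The assertion for ellipsoids follows from known results; the converse is the new part. For a simplex we determine the exponent.

**Theorem 2.** *Let $K$ be a simplex. If $1\le q\le2\le p\le\infty$, then*
$$\mathcal E_s(W_p^r)_q\asymp s^{-2r/(d+1)}.$$
*For all $1\le q\le p\le\infty$ the lower bound remains true, and the upper bound holds with an additional factor $C_\eta s^\eta$ for every $\eta>0$.*

On an ellipsoid, the numbers $\Lambda_q(k,2k)$ are bounded. On other bodies they are not.

**Theorem 3.** (a) *If $K$ is not an ellipsoid and $1\le q\le\infty$, then for every $L\ge1$ there is $c>0$ such that $\Lambda_q(k,s)\ge ce^{ck}$ for $k\le s\le Lk$.*

(b) *If $K$ is a simplex, then, for all $1\le k\le s$,*
$$\log\big(1+\Lambda_2(k,s)\big)\asymp1+\big(k^d/s\big)^{1/(d-1)}.$$

Thus, on a simplex, degree $k^d$ takes the place of degree $2k$. In particular, a ridge sum approximating a polynomial of degree $k$ in $L_2$ can be replaced by a sum of ridge polynomials of degree at most $k^d$ with the same directions, at the cost of a constant factor in the error. Our lower bounds concern linear operators, not best approximation by $R_n$.

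Theorems 2 and 3(b) are the case $m=d+1$ of a more general statement. Call $K$ *$m$-hyperbolic* if there is a real homogeneous polynomial $D(w,\xi)$ of degree $m$ on $\mathbb R\times\mathbb R^d$, with $D(1,0)=1$, such that for each real $\xi$ all roots of $D(\cdot,\xi)$ are real and the largest is $h(\xi)$. A polytope with vertices $v_1,\dots,v_m$ is $m$-hyperbolic, with $D=\prod_j(w-\xi\cdot v_j)$.

**Theorem 4.** *Let $m\ge3$, $1\le q\le p\le\infty$, $1\le k\le s$, and $X=(k^{m-1}/s)^{1/(m-2)}$.*

(a) *If an affine map takes $K$ onto a simplex with $m$ vertices, then*
$$\mathcal E_s(W_p^r)_q\ge cs^{-2r/m},\qquad\Lambda_q(k,s)\ge ce^{cX}.$$

(b) *If $K$ is $m$-hyperbolic, then, for every $\eta>0$,*
$$\mathcal E_s(W_p^r)_q\le C_\eta s^{-2r/m+\eta},\qquad\Lambda_2(k,s)\le Ce^{CX}.$$
*If $q\le2\le p$, one can take $\eta=0$.*

For $3\le m\le d+1$, both hypotheses hold for the convex hull of the unit ball of $\mathbb R^{d-m+2}$ and the remaining $m-2$ coordinate vectors. For example, the order in $L_2$ on a circular cone in $\mathbb R^3$ is $s^{-2r/3}$.

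The proofs are arranged as follows. In Section 2, we attach an entire function, the symbol, to a ridge-preserving operator. In Section 3, analytic discs show that the symbol is controlled in a complex sector unless $K$ is an ellipsoid. The angle of this sector governs the loss of accuracy. In Section 4, we construct a ridge-preserving operator whose numerical range lies in a matching sector. The theorems are proved in Section 5. The Appendix states the known results that we use.

Positive constants $c,C,c_0,C_0,\dots$ may depend on $K,m,r,p,q$, and on $L$ in Theorem 3(a), but not on $s$, $k$, or $T$. The sign $\asymp$ denotes two-sided inequalities with such constants. Functions are complex-valued; the real case differs only in the constants.

## 2. Symbol of a Ridge-Preserving Operator

In Sections 2 and 3, $T\colon C^\infty(K)\to\mathcal P_s$, $s\ge1$, is a ridge-preserving operator such that
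$$\|f-Tf\|_1\le\varepsilon\|f\|_{C^r(K)}.\tag{1}$$
Here we also allow $r=0$, and $\varepsilon$ need not be small. Put $M=1+\varepsilon$, so that $\|Tf\|_1\le CM\|f\|_{C^r}$.

We identify the affine function $\ell(x)=w-\xi\cdot x$ with the point $(w,\xi)\in\mathbb C^{d+1}$, where the product $\xi\cdot x$ is bilinear. Its Euclidean norm is denoted by $|\ell|$. Complex numbers are regarded as constant affine functions. Put
$$\Omega=\{\ell:\operatorname{Re}\ell>0\text{ on }K\},\qquad\Sigma=\{\ell\in\overline\Omega:\ell\text{ has a zero in }K\}.$$

**Lemma 1.** *There are an entire function $\sigma$ on $\mathbb C^{d+1}$ and numbers $\tau_l$, equal to zero for $l>s$, with the following properties:*

(a) *$\sigma(\ell)=T(e^{-\ell})(x)$ whenever $x\in\mathbb C^d$ and $\ell(x)=0$;*

(b) *$T((\xi\cdot x)^l)-\tau_l(\xi\cdot x)^l$ is a polynomial in $\xi\cdot x$ of degree less than $l$;*

(c) *$\sigma(z)=e^{-z}\sum_l\tau_lz^l/l!$ for $z\in\mathbb C$.*

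**Proof.** Let $H_j(\xi,x)$ be the homogeneous part of degree $j$ in $x$ of $T(e^{\xi\cdot x})$. By (1), it is entire in $\xi$. For real $\xi\ne0$, it has the form $\alpha_j(\xi)(\xi\cdot x)^j$. Hence
$$\xi_2^jH_j(\xi,e_1)=\xi_1^jH_j(\xi,e_2)$$
for all complex $\xi$. Therefore $H_j(\xi,e_1)$ is divisible by $\xi_1^j$, and $\alpha_j$ extends to an entire function. Consequently,
$$T(e^{\xi\cdot x})=Z(\xi,\xi\cdot x),\qquad Z(\xi,w)=\sum_{j=0}^s\alpha_j(\xi)w^j,\qquad\xi\in\mathbb C^d.$$
Put $\sigma(\ell)=e^{-w}Z(\xi,w)$ and $\tau_l=l!\,\alpha_l(0)$. Then (a) and (c) are immediate, and (b) follows by comparing the terms of degree $l$ in $\xi$. ∎

We call $\sigma$ the *symbol* of $T$.

**Lemma 2.** *The symbol satisfies*
$$|\sigma(\ell)|\le M\big[C(1+|\ell|/s)\big]^{s+r}\exp\big(-\min_K\operatorname{Re}\ell\big),\qquad\ell\in\mathbb C^{d+1},\tag{2}$$
$$|\sigma(\ell)|\le CMs^{2d}(1+|\ell|)^r,\qquad\ell\in\Sigma.\tag{3}$$
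*If $r=0$ and $T$ is the identity on $\mathcal P_k$, then, for some $c_0\in(0,1)$,*
$$|1-\sigma(\ell)|\le CMe^{-k},\qquad|\ell|\le c_0k.\tag{4}$$

**Proof.** For $\xi\ne0$, evaluate $T(e^{\xi\cdot x})$ at the point $x=w\bar\xi/|\xi|^2$. By (A.1),
$$|Z(\xi,w)|\le MC^s(1+|w|/|\xi|)^s(1+|\xi|)^re^{h(\operatorname{Re}\xi)}.$$
This gives (2) for $|\xi|\ge s$. For $|\xi|<s$, apply the maximum principle in $\xi$, and note that $|h(\operatorname{Re}\xi)|\le Cs$ when $|\xi|\le s$.

If $\ell\in\Sigma$, then $\|e^{-\ell}\|_{C^r}\le C(1+|\ell|)^r$. Thus (3) follows from Lemma 1(a) and (A.1).

To prove (4), let $\xi\ne0$ and write $T((\xi\cdot x)^l)=Q_l(\xi\cdot x)$. This polynomial has degree at most $l$ and $L_1$-norm at most $CM(C|\xi|)^l$. Evaluation at the same point as above gives $|Q_l(w)|\le CM(C|\ell|)^l$. Since $Q_l(w)=w^l$ for $l\le k$, we obtain
$$|1-\sigma(\ell)|\le CMe^{|\ell|}\sum_{l>k}\frac{(C|\ell|)^l}{l!}.$$
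This implies (4) for small $c_0$. The case $\xi=0$ follows by continuity. ∎

**Lemma 3.** *For $l\ge0$ and $t\ge0$,*
$$|1-\tau_l|\le C\varepsilon(1+l)^r,\qquad|1-\sigma(t)|\le C\varepsilon(1+t)^r.$$
*In particular, $\varepsilon\ge cs^{-r}$.*

**Proof.** Let $u$ be an affine function mapping $K$ onto $[-1,1]$. If $Q(v)=\alpha v^l+\dots$, then (A.2) and (A.3) give
$$\|Q\circ u\|_1\ge c\int_{-1}^1|Q(v)|(1-v^2)^{d-1}\,dv\ge c|\alpha|2^{-l}.\tag{5}$$
For $l>r$, take $Q$ to be the $r$-fold integral from $0$ of the Chebyshev polynomial of degree $l-r$. For $l\le r$, take $Q(v)=v^l$. In both cases $\|Q\circ u\|_{C^r}\le C$ and $\alpha\ge c2^l(1+l)^{-r}$.

By Lemma 1(b), $(I-T)(Q\circ u)$ is a polynomial in $u$ with leading term $(1-\tau_l)\alpha u^l$. Hence (1) and (5) give the first inequality. The second follows from Lemma 1(c), because $e^{-t}\sum_l(1+l)^rt^l/l!\le C(1+t)^r$. For the last assertion, take $l=s+1$. ∎

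## 3. Estimates of the Symbol in a Sector

Let $\mathcal H$ be the class of functions that are continuous on $\overline\Omega$, holomorphic in $\Omega$, and of at most polynomial growth. By (2), $\sigma\in\mathcal H$. Define the hull
$$\widehat\Sigma=\Big\{\ell\in\overline\Omega:\ |G(\ell)|\le\sup_\Sigma|G|\text{ for all }G\in\mathcal H\Big\}.$$
It contains $\Sigma$ and is invariant under complex conjugation and under multiplication by nonnegative numbers.

Fix affinely independent points $x_0,\dots,x_d\in K$ and put $\Pi(\ell)=\prod_j(1+\ell(x_j))$. Then $|\Pi(\ell)|\ge c(1+|\ell|)$ on $\overline\Omega$.

**Lemma 4.** *A holomorphic map $z\mapsto\ell_z$ of the unit disc into $\Omega$ has finite radial limits almost everywhere. If almost all these limits lie in $\widehat\Sigma$, then $\ell_z\in\widehat\Sigma$ for every $z$.*

**Proof.** The functions $1+\ell_z(x_j)$ have positive real part. Hence they have finite radial limits almost everywhere, and their product $\Pi(\ell_z)$ is outer. If $G\in\mathcal H$, then $G(\ell_z)/\Pi(\ell_z)^N$ is bounded for large $N$. Smirnov's maximum principle therefore applies to $G(\ell_z)$. ∎

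The next lemma uses the equilibrium measures of the planar images of $K$, an idea taken from Bloom and Calvi [1].

**Lemma 5.** *If $K$ is not an ellipsoid, then the constants $e^{\pm i\beta}$ belong to $\widehat\Sigma$ for some $\beta\in(0,\pi/2)$.*

**Proof.** *Step 1. A family of points of the hull.* For $\zeta\in\mathbb C^d\setminus\{0\}$, the set $K_\zeta=\{\zeta\cdot x:x\in K\}$ is compact, convex, and not a point. Let $\Psi$ map the unit disc conformally onto the complement of $K_\zeta$ in the Riemann sphere, with $\Psi(0)=\infty$. Put
$$\ell_z(x)=\frac{\zeta\cdot x-\Psi(z)}{z\Psi'(z)},\qquad\ell_0=1.$$
For $x\in K$, the function $g=1/(\Psi-\zeta\cdot x)$ is univalent and starlike, because $K_\zeta$ is convex. Thus $1/\ell_z(x)=zg'(z)/g(z)$ has positive real part, and $\ell_z\in\Omega$.

Along a radius on which $\ell_z$ has a finite limit, $1/(z\Psi'(z))$ is bounded, while $\operatorname{dist}(\Psi(z),K_\zeta)\to0$. The limit therefore belongs to $\Sigma$. By Lemma 4, $\ell_z\in\widehat\Sigma$.

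Let $U\subset\mathbb C^d$ be an open ball about $0$ so small that $|\zeta\cdot x|<1/4$ for $\zeta\in U$ and $x\in K$. Let $\omega_\zeta$ be the equilibrium measure of $K_\zeta$, with $\omega_0=\delta_0$, and let $\nu_j(\zeta)=\int v^j\,d\omega_\zeta(v)$. Put
$$J(\zeta)=\int\frac{d\omega_\zeta(v)}{1-v}=1+\sum_{j\ge1}\nu_j(\zeta),\qquad\varphi(\zeta)=\arg J(\zeta).$$
Then $|\varphi|<\pi/8$ in $U$. Differentiation of the Green function $-\log|\Psi^{-1}|$ shows that $J(\zeta)=-1/(z\Psi'(z))$ at the point where $\Psi(z)=1$. Hence
$$e^{i\varphi(\zeta)}(1-\zeta\cdot x)\in\widehat\Sigma,\qquad\zeta\in U.\tag{6}$$
By Carathéodory's kernel theorem, $J$ is continuous. Since $\nu_j(t\zeta)=t^j\nu_j(\zeta)$ for complex $t$, it is holomorphic on each complex line through $0$.

*Step 2. The function $\varphi$ is not pluriharmonic in $U/2$.* Otherwise $\varphi=\operatorname{Im}H$, where $H$ is holomorphic and $H(0)=0$. Restriction to the lines through $0$ gives $J=e^H$. Therefore $\nu_1$ is a linear form and $\nu_2$ is a quadratic form. For real $\zeta$, the measure $\omega_\zeta$ is the arcsine distribution on $[-h(-\zeta),h(\zeta)]$, so that
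$$h(\zeta)=\nu_1(\zeta)+\sqrt{2\big(\nu_2(\zeta)-\nu_1(\zeta)^2\big)}.$$
This is the support function of an ellipsoid, contrary to the assumption.

*Step 3. Averaging over circles.* Consider a circle $\zeta_\theta=\zeta+e^{i\theta}\eta$ in $U$. Suppose that $\chi$ is continuous and $2\pi$-periodic, $|\chi|<\pi/8$, and $e^{i\chi(\theta)}(1-\zeta_\theta\cdot x)\in\widehat\Sigma$ for all $\theta$. Let $H$ be holomorphic in the disc, with imaginary part equal to the Poisson integral of $\chi$. The map
$$z\mapsto e^{H(z)}\big(1-(\zeta+z\eta)\cdot x\big)$$
satisfies the hypotheses of Lemma 4. At $z=0$ we obtain
$$e^{i\chi_0}(1-\zeta\cdot x)\in\widehat\Sigma,\qquad\chi_0=\frac1{2\pi}\int_0^{2\pi}\chi(\theta)\,d\theta.\tag{7}$$

By Step 2, there are $\zeta^*,\eta\in U/2$ such that the continuous function
$$\varphi_1(\zeta)=\frac1{2\pi}\int_0^{2\pi}\varphi(\zeta+e^{i\theta}\eta)\,d\theta,\qquad\zeta\in U/2,$$
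differs from $\varphi$ at $\zeta^*$. Put $\varphi_2=\max(\varphi,\varphi_1)$ if $\varphi_1(\zeta^*)>\varphi(\zeta^*)$, and $\varphi_2=\min(\varphi,\varphi_1)$ otherwise. By (7), relation (6) holds in $U/2$ for $\varphi_1$, and hence for $\varphi_2$.

The mean of $\varphi$ over the circle $e^{i\theta}\zeta^*$ is $\varphi(0)=0$. Thus the mean of $\varphi_2$ over this circle is nonzero. Apply (7) to this circle and $\varphi_2$, and then use conjugation. ∎

For a simplex, the angle can be found explicitly. Write $S_\beta=\{z:|\arg z|\le\beta\}\cup\{0\}$. For $m\ge3$, put
$$\beta_m=\frac\pi2\Big(1-\frac2m\Big),\qquad\kappa_m=\frac\pi{2\beta_m}=\frac m{m-2}.$$
Under the hypothesis of Theorem 4(a), let $u_1,\dots,u_m$ be the barycentric coordinates of the image of $x\in K$. For $y\in\mathbb C^m$, put $\ell_y=\sum_jy_ju_j$, and define the entire functions
$$G(y)=\int_{[1,2]^m}\sigma\Big(\sum_jt_jy_ju_j\Big)\,dt,\qquad g(z)=G(z,\dots,z).\tag{8}$$

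**Lemma 6.** *For $z\in S_{\beta_m}$, we have $|1-g(z)|\le C\varepsilon(1+|z|)^r$.*

**Proof.** Let $y\in\mathbb R^m$ have nonzero coordinates, not all of one sign. Put $y_-=\min|y_j|$ and $y_+=\max|y_j|$. Let $Q$ be the box $\{(t_1y_1,\dots,t_my_m):t\in[1,2]^m\}$, and let $\mathbf1=(1,\dots,1)$.

Take $y'\in Q$ and $f=e^{-i\ell_{y'}}$. Since $\sum u_j=1$, Lemma 1(a) gives
$$|f(x)-Tf(x)|=|1-\sigma(i\ell_{y'-v\mathbf1})|,\qquad v=\ell_{y'}(x).$$
The range of $\ell_{y'}$ on $K$ is $[\min y'_j,\max y'_j]$, an interval of length at most $4y_+$. If $y'-v\mathbf1\in Q$, then $v$ lies in this interval, at distance at least $y_-$ from its endpoints. By (1) and (A.2),
$$\int_{\{v:\,y'-v\mathbf1\in Q\}}|1-\sigma(i\ell_{y'-v\mathbf1})|\,dv\le C\varepsilon(1+y_+)^r\,y_+^d\,y_-^{1-d}.$$
The projection of $Q$ along $\mathbf1$ has measure at most $Cy_+^{m-1}$, and $Q$ has volume at least $y_-^m$. Hence
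$$|1-G(iy)|\le C\varepsilon(1+y_+)^r(y_+/y_-)^{d+m-1}.\tag{9}$$

Now fix $t>0$ and consider
$$\Theta(\zeta)=\big(1-G(te^{\zeta_1},\dots,te^{\zeta_m})\big)\exp\Big(-\sum_j\zeta_j^2\Big).$$
Since $\sigma\in\mathcal H$, this function is bounded where all $|\operatorname{Im}\zeta_j|\le\pi/2$. By the three-lines theorem, $N(\theta)=\sup_{\operatorname{Im}\zeta=\theta}|\Theta(\zeta)|$ is logarithmically convex on $[-\pi/2,\pi/2]^m$.

Let $\theta^j$ have $j$th coordinate $-\pi/2$ and all other coordinates $\pi/2$. By (9), $N(\pm\theta^j)\le C\varepsilon(1+t)^r$, because the Gaussian absorbs factors of size $e^{C|\operatorname{Re}\zeta|}$. The mean of $\theta^1,\dots,\theta^m$ is $\beta_m\mathbf1$. Therefore the same bound holds for $N(v\mathbf1)$ when $|v|\le\beta_m$. It remains to take $\zeta=iv\mathbf1$. ∎

## 4. Construction of Ridge-Preserving Operators

In this section, $K$ is $m$-hyperbolic, $m\ge3$, $\beta=\beta_m$, and $\kappa=\kappa_m$. We use a fractional power of the polynomial $D$, in the manner of M. Riesz and Gårding.

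For $y=(t,y')\in\mathbb R\times\mathbb R^d$, put $\langle\ell,y\rangle=wt-\xi\cdot y'$. Let $\mathcal C=\{(t,tx):t\ge0,\ x\in K\}$ be the cone over $K$, and let $\widehat F(\ell)=\int F(y)e^{i\langle\ell,y\rangle}dy$.

The polynomial $D$ has no zeros in $\Omega$ (see the Appendix). Let $b=D^{1/(2m)}$ be the branch that is positive at real points of $\Omega$. Since $|b(\ell)|\le C|\ell|^{1/2}$, it is the Laplace transform of a tempered distribution $\mu$ supported in $\mathcal C$. Put $BF(y)=\langle\mu,F(y+\cdot)\rangle$. Then $\widehat{BF}=b_0\widehat F$, where
$$b_0(\ell)=\lim_{\delta\downarrow0}b(\delta+i\ell)=\prod_{j=1}^m\big(i(w-w_j(\xi))\big)^{1/(2m)},\qquad\ell\in\mathbb R^{d+1}.\tag{10}$$
Here $w_j(\xi)$ are the roots of $D(\cdot,\xi)$, and the powers are principal. Thus $B$ maps the Sobolev space $H^{v+1/2}(\mathbb R^{d+1})$ boundedly into $H^v(\mathbb R^{d+1})$ for every real $v$. For compactly supported $F$, we have $\operatorname{supp}BF\subset\operatorname{supp}F-\mathcal C$. In particular,
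$$F=0\text{ in }\operatorname{int}\mathcal C\quad\Longrightarrow\quad BF=0\text{ in }\operatorname{int}\mathcal C.\tag{11}$$

Fix a nonnegative $\psi\in C_0^\infty(1,2)$ with $\int\psi(t)\,dt/t=1$, and put $\alpha=(2d+1)/4$. Extend $f\in C^\infty(K)$ to a function in $C_0^\infty(\mathbb R^d)$. For $\nu\ge\alpha$, define
$$E_\nu f(t,y')=\psi(t)t^{-\nu}f(y'/t),\qquad A_\nu f(x)=\int_0^\infty t^{\nu-1/2}(BE_\nu f)(t,tx)\,dt,\quad x\in K.$$
The function $BE_\nu f$ is smooth, has bounded derivatives of all orders, and vanishes for $t\ge2$. Hence $A_\nu f$ is smooth. By (11), it does not depend on the extension. We write $E=E_\alpha$ and $A=I+A_\alpha$.

**Lemma 7.** *The operator $A$ maps $R(a)\cap C^\infty(K)$ into $R(a)$ for every $a$. Moreover,*
$$(A-\lambda_lI)\mathcal P_l\subset\mathcal P_{l-1},\qquad\lambda_l=1+\frac{\Gamma(\alpha+l+1/2)}{\Gamma(\alpha+l)},\tag{12}$$
*where $\mathcal P_{-1}=\{0\}$, and*
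$$\|A^{2r}f\|_2\le C\|f\|_{H^r(K)}.\tag{13}$$

**Proof.** Differentiation under the integral gives $\partial_jA_\nu=A_{\nu+1}\partial_j$. A smooth function on $K$ belongs to $R(a)$ exactly when its derivatives in the directions orthogonal to $a$ vanish. This proves the first assertion.

The image of $\mu$ on the $t$-axis has Laplace transform $b(w,0)=w^{1/2}$. Therefore, with $\psi_\nu(t)=\psi(t)t^{-\nu}$, we have in $\mathcal C$
$$BE_\nu1=-\frac1{\sqrt\pi}\int_0^\infty\psi_\nu'(t+v)\,v^{-1/2}\,dv.$$
The beta integral and integration by parts give
$$A_\nu1=-\frac{\Gamma(\nu+1/2)}{\Gamma(\nu+1)}\int_0^\infty\psi_\nu'(u)u^\nu\,du=\frac{\Gamma(\nu+1/2)}{\Gamma(\nu)}.$$
If $P\in\mathcal P_l$ and $\partial^\rho$ is a derivative of order $l$, then $\partial^\rho P$ is constant. Thus $\partial^\rho A_\alpha P=A_{\alpha+l}\partial^\rho P=(\lambda_l-1)\partial^\rho P$, which is (12).

Finally, put $\mathcal JF(x)=\int_0^2t^{\alpha-1/2}F(t,tx)\,dt$. Since $2\alpha-1-d=-1/2$,
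$$|\mathcal JF(x)|^2\le\int_0^2t^{-1/2}dt\int_0^2|F(t,tx)|^2t^d\,dt.$$
Applying this also to derivatives, we see that $\mathcal J\colon H^v(\mathbb R^{d+1})\to H^v(K)$ is bounded for integers $v\ge0$. With Stein's extension operator and a fixed cutoff, so is $E\colon H^v(K)\to H^v(\mathbb R^{d+1})$. By interpolation, both are bounded for all $v\ge0$. Hence $A=I+\mathcal JBE$ is bounded from $H^{v+1/2}(K)$ to $H^v(K)$, and (13) follows. ∎

The value of $\alpha$ is chosen for the sake of the following lemma.

**Lemma 8.** *For every $f\in C^\infty(K)$, the number $\int_K(A_\alpha f)\bar f\,dx$ lies in $S_{\beta/2}$.*

**Proof.** Let $F=1_{\mathcal C}Ef$. This function is bounded, compactly supported, and of bounded variation, so it belongs to $H^{1/3}(\mathbb R^{d+1})$. For $y=(t,tx)\in\mathcal C$ with $t>0$, we have $dy=t^d\,dt\,dx$ and
$$t^{-\alpha}f(x)=\int_0^\infty u^{\alpha-1}F(uy)\,du.$$
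Since $\alpha-1/2-d=-\alpha$, Fubini's theorem gives
$$\int_K(A_\alpha f)\bar f\,dx=\int_0^\infty u^{\alpha-1}\big(BEf,\,F(u\,\cdot)\big)\,du,$$
where the parentheses denote the $L_2$ pairing on $\mathbb R^{d+1}$.

Here $Ef$ may be replaced by $F$. Indeed, $B(Ef-F)\in H^{-1/6}$ vanishes in $\operatorname{int}\mathcal C$ by (11). On the other hand, translation and mollification show that $F(u\,\cdot)$ is a limit in $H^{1/6}$ of functions from $C_0^\infty(\operatorname{int}\mathcal C)$.

Apply Parseval's identity, pass to polar coordinates $\ell=\rho\theta$, and substitute $u=\rho/\rho'$. Using $d-\alpha=\alpha-1/2$, we find
$$\int_K(A_\alpha f)\bar f\,dx=\frac1{(2\pi)^{d+1}}\int_{\mathbb S^d}b_0(\theta)|\Phi(\theta)|^2d\theta,\qquad\Phi(\theta)=\int_0^\infty\rho^{\alpha-1/2}\widehat F(\rho\theta)\,d\rho.\tag{14}$$
The integrals converge absolutely, because the Cauchy–Schwarz inequality gives
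$$\int_{\mathbb S^d}\Big(\int_0^\infty\rho^{\alpha-1/2}|\widehat F(\rho\theta)|\,d\rho\Big)^2d\theta\le C\|F\|_{H^{1/3}}^2\int_0^\infty\frac{d\rho}{\rho^{1/2}(1+\rho)^{2/3}}<\infty.$$

Suppose first that the affine function $\theta=(w,\xi)$ takes both signs on $K$. The extreme roots of $D(\cdot,\xi)$ are $h(\xi)$ and $-h(-\xi)$, so the numbers $w-w_j(\xi)$ also take both signs. By (10), either $b_0(\theta)=0$ or
$$|\arg b_0(\theta)|\le\frac{\pi(m-2)}{4m}=\frac\beta2.$$

Suppose next that $\theta>0$ on $K$. Put $\chi(v)=\int\psi(t)t^{d-\alpha}e^{itv}dt$. Then $\widehat F(\pm\rho\theta)=\int_Kf(x)\chi(\pm\rho\theta(x))\,dx$, and therefore
$$\Phi(\pm\theta)=\int_0^\infty v^{\alpha-1/2}\chi(\pm v)\,dv\ \int_Kf(x)\theta(x)^{-\alpha-1/2}dx.$$
Since $\chi(-v)=\overline{\chi(v)}$, we have $|\Phi(-\theta)|=|\Phi(\theta)|$. Also $b_0(\theta)+b_0(-\theta)=\sqrt2\,b(\theta)>0$. Thus $\theta$ and $-\theta$ together make a nonnegative contribution to (14).

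The remaining $\theta$ form a null set. Since $S_{\beta/2}$ is a closed convex cone, the lemma follows. ∎

The numbers $\lambda_l$ increase strictly. By (12), $\mathcal P_n=V_0\oplus\dots\oplus V_n$ for every $n$, where $A=\lambda_lI$ on $V_l\subset\mathcal P_l$. Put
$$z_l=\lambda_l^{2\kappa}\asymp(l+1)^\kappa.$$
For a bounded holomorphic function $\phi$ in the half-plane $\operatorname{Re}z>0$, let $T_\phi$ be the operator on polynomials that multiplies $V_l$ by $\phi(z_l)$.

**Proposition 1.** *The operator $T_\phi$ extends to $L_2$ with norm at most $3\sup|\phi|$. If $\phi(z_l)=0$ for $l>s$, it is a ridge-preserving operator from $L_2$ to $\mathcal P_s$.*

**Proof.** Give $\mathcal P_n$ the inner product of $L_2$. By Lemma 8, the numerical range of $A$ on $\mathcal P_n$ lies in $1+S_{\beta/2}$, and hence in the interior of $S_{\beta/2}$. The function $\lambda\mapsto\lambda^{2\kappa}$ maps this interior onto the half-plane. Thus (A.5) gives the bound on $\mathcal P_n$ for every $n$, and it extends to $L_2$ by density.

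On each $\mathcal P_n$, the operator $T_\phi$ is a polynomial in $A$, so it preserves ridge polynomials. If $\phi(z_l)=0$ for $l>s$, it maps every polynomial into $\mathcal P_s$. Both properties pass to $L_2$, because polynomials are dense in $L_2$ and polynomials in $a\cdot x$ are dense in $R(a)\cap L_2$. ∎

## 5. Proofs of the Theorems

If $T$ approximates $W_p^r$ in $L_q$ with error $\varepsilon'$, then (1) holds with $\varepsilon=C\varepsilon'$. For the lower bounds on $\mathcal E_s$, it is therefore enough to estimate $\varepsilon$. We may assume that $\varepsilon\le1$ and, by Lemma 3, that $s$ is large. Similarly, an operator admissible for $\Lambda_q(k,s)$ satisfies (1) with $r=0$ and $M\le C\|T\|_{L_q\to L_q}$.

**Proof of Theorems 1 and 3(a).** For an ellipsoid, the lower bound in Theorem 1 is contained in Lemma 3. The upper bound follows by an affine change of variables from the de la Vallée Poussin means on the ball and Jackson's theorem (see the Appendix).

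Suppose that $K$ is not an ellipsoid. Take $\beta$ from Lemma 5 and put $\kappa=\pi/(2\beta)>1$. The function $\sigma/\Pi^r$ belongs to $\mathcal H$, and by (3) it is bounded on $\Sigma$ by $CMs^{2d}$. Hence
$$|\sigma(z)|\le CMs^{2d}(1+|z|)^{r(d+1)},\qquad z\in\partial S_\beta.$$
By (2), $\sigma$ is bounded in $S_\beta$, and $|\sigma(z)|\le Me^{-s}$ there for $|z|\ge C_0s$, with some $C_0\ge1$. Now (A.4) yields
$$|\sigma(t)|\le CMs^{2d+r(d+1)}\exp\big(-ct^\kappa s^{1-\kappa}\big),\qquad0<t\le s.\tag{15}$$

Choose $\gamma\in(1-1/\kappa,1)$ and $t=s^\gamma$. When $\varepsilon\le1$ and $s$ is large, (15) gives $|\sigma(t)|\le1/2$. By Lemma 3, $1/2\le C\varepsilon s^{\gamma r}$. This proves Theorem 1.

For Theorem 3(a), take $r=0$ and $t=c_0k$. If $s\le Lk$, then (4) and (15) give
$$1\le|1-\sigma(t)|+|\sigma(t)|\le CM\big(e^{-k}+k^{2d}e^{-ck}\big).$$
Hence $M$ grows at least exponentially in $k$. ∎

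In the rest of the proofs, $\beta=\beta_m$ and $\kappa=\kappa_m$. Note that
$$1-\frac1\kappa=\frac2m,\qquad X=\big(k^{1+\kappa}s^{1-\kappa}\big)^{1/2}.$$

**Proof of Theorem 4(a).** Let $g$ be given by (8). By (2), it is bounded in $S_\beta$, and
$$|g(z)|\le Me^{-s},\qquad z\in S_\beta,\quad|z|\ge C_0s.\tag{16}$$

Let $\varepsilon\le1$ and $t=C_1s^{2/m}$, where $C_1$ will be fixed below. For large $s$, we have $t\le s$. Suppose that the bound $C\varepsilon(1+t)^r$ in Lemma 6 is at most $1/2$. Then $|g(t)|\ge1/2$, and $|g(z)|\le2(1+|z|/t)^r$ in $S_\beta$. By (16) and (A.4),
$$\tfrac12\le C\exp\big(-ct^\kappa s^{1-\kappa}\big)=C\exp(-cC_1^\kappa),$$
with $c$ and $C$ independent of $C_1$. This is impossible for large $C_1$. Therefore $\varepsilon\ge cs^{-2r/m}$.

Now let $r=0$ and let $T$ be the identity on $\mathcal P_k$. By Lemma 6, both $g$ and $1-g$ are bounded by $CM$ in $S_\beta$. By (4), $|1-g(z)|\le CMe^{-k}$ for $|z|\le c_1k$, with some $c_1\le1$. Applying (A.4) to $g$ and to $1-g$, we get, for $k\le t\le s$,
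$$1\le|g(t)|+|1-g(t)|\le CM\Big(\exp\big(-ct^\kappa s^{1-\kappa}\big)+\exp\big(-ck^{1+\kappa}t^{-\kappa}\big)\Big).$$
The number $t$ defined by $t^{2\kappa}=k^{\kappa+1}s^{\kappa-1}$ lies between $k$ and $s$. For it, both exponents equal $-cX$. Thus $M\ge ce^{cX}$. ∎

**Proof of Theorem 4(b).** *The case $q\le2\le p$.* Since $\kappa>1$, the Blaschke product
$$\mathcal B_s(z)=\prod_{l>s}\frac{z_l-z}{z_l+z}$$
converges. For $\operatorname{Re}z>0$,
$$|1-\mathcal B_s(z)|\le\min\Big(2,\ 2|z|\sum_{l>s}z_l^{-1}\Big)\le C\min\big(1,|z|s^{1-\kappa}\big)\le C|z|^{1/\kappa}s^{-2/m}.$$
Put $\phi=1-(1-\mathcal B_s)^r$ and $\phi_1(z)=(1-\mathcal B_s(z))^rz^{-r/\kappa}$. Then $\phi(z_l)=0$ for $l>s$, $\sup|\phi_1|\le Cs^{-2r/m}$, and $I-T_\phi=T_{\phi_1}A^{2r}$ on polynomials. Proposition 1, inequality (13), and the density of polynomials in $H^r(K)$ give
$$\|f-T_\phi f\|_2\le Cs^{-2r/m}\|f\|_{H^r(K)}.\tag{17}$$
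Hölder's inequality completes this case.

*The case of arbitrary $q\le p$.* Fix $\omega\in C_0^\infty(\operatorname{int}K)$ with integral $1$. For $0<\delta\le1/(2r)$, use the standard smoothing
$$Yf(x)=\sum_{j=1}^r(-1)^{j+1}\binom rj\int f\big(x+j\delta(v-x)\big)\,\omega(v)\,dv.$$
The operator $Y$ preserves each $R(a)$. The function $f-Yf$ is an average of $r$th differences along homotheties of $K$ into itself with ratios at least $1/2$. Hence, for $f\in W_p^r$ and every $N\in\mathbb N$,
$$\|f-Yf\|_p\le C\delta^r,\qquad\|Yf\|_{C^N}\le C_N\delta^{-N-d}.$$
The second bound follows by transferring the derivatives to $\omega$.

Let $T$ be the operator in (17), constructed with $N$ in place of $r$. For $g\in C^\infty(K)$, choose $P\in\mathcal P_s$ by Jackson's theorem. Then (A.1) and (17) give
$$\|g-Tg\|_\infty\le\|g-P\|_\infty+Cs^{2d}\|P-Tg\|_1\le C_Ns^{2d-2N/m}\|g\|_{C^N}.$$
Consequently,
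$$\|f-TYf\|_q\le C\delta^r+C_Ns^{2d-2N/m}\delta^{-N-d}.$$
For $0<\eta<2r/m$, take $\delta=s^{-2/m+\eta/r}/(2r)$ and then take $N$ sufficiently large. The right-hand side is then at most $C_\eta s^{-2r/m+\eta}$.

*The bound for $\Lambda_2$.* Put $\rho=(k^{\kappa+1}s^{\kappa-1})^{1/2}$. If $s\ge C_2k$ with $C_2$ large, then $z_k\le\rho/4$ and $z_{s+1}\ge4\rho$. Let
$$\mathcal B(z)=\mathcal B_s(z)\prod_{l\le k}\frac{z-z_l}{z+z_l}.$$
In the annulus $\rho/2\le|z|\le2\rho$, this function has no zeros or poles, and
$$\big|\log|\mathcal B(z)|\big|\le C\Big(\rho^{-1}\sum_{l\le k}z_l+\rho\sum_{l>s}z_l^{-1}\Big)\le CX.$$
Write the Laurent decomposition $1/\mathcal B=g_++g_-$, where $g_+$ is holomorphic for $|z|<2\rho$, and $g_-$ is holomorphic for $|z|>\rho/2$ and vanishes at infinity. Cauchy's formula gives $|g_+|\le Ce^{CX}$ for $|z|\le\rho$ and $|g_-|\le Ce^{CX}$ for $|z|\ge\rho$.

The formulas $\phi=1-\mathcal Bg_+$ for $|z|<2\rho$ and $\phi=\mathcal Bg_-$ for $|z|>\rho/2$ agree on the overlap. They define a holomorphic function in the right half-plane, where $|\mathcal B|\le1$ and hence $|\phi|\le Ce^{CX}$. Moreover, $\phi(z_l)=1$ for $l\le k$ and $\phi(z_l)=0$ for $l>s$. Proposition 1 gives $\Lambda_2(k,s)\le Ce^{CX}$.

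If $k\le s<C_2k$, then $X\asymp k$. In this case use the orthogonal projection onto $\mathcal P_k$ on a ball contained in $K$. It is ridge-preserving. By (A.1), applied to that ball, its norm in $L_2(K)$ is at most $C^k$. ∎

A simplex satisfies both hypotheses of Theorem 4 with $m=d+1$. This proves Theorem 2 and, since $\Lambda_2(k,s)\ge1$, Theorem 3(b).

**Remark.** For $q\le p$, we have $\mathcal E_s(W_p^r)_q\to0$ on every convex body. Indeed, let $0\in\operatorname{int}K$ and choose a polytope $Q$ with $(1-\delta)K\subset Q\subset K$. If $T$ is the operator of Theorem 4(b) on $Q$, then $f\mapsto(Tf)((1-\delta)x)$ is ridge-preserving and has error at most $C\delta+o(1)$ as $s\to\infty$. We do not know whether the convergence has a power rate on every $K$. Nor do we know the exact exponent for the square, where our results give the bounds $cs^{-\gamma r}$, $\gamma<1$, and $Cs^{-r/2}$ for $p=q=2$.

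## 6. Appendix

**Polynomial inequalities.** For $P\in\mathcal P_s$ and $z\in\mathbb C^d$,
$$\|P\|_\infty\le C(s+1)^{2d}\|P\|_1,\qquad|P(z)|\le C^{s+1}(1+|z|)^s\|P\|_1.\tag{A.1}$$
The first is Nikol'skii's inequality on a convex body. The second follows from it, since the coefficients of $P$ are bounded by $C^s\|P\|_\infty$.

By Jackson's theorem, the deviation of $W_p^r$ from $\mathcal P_s$ in $L_p$ is at most $Cs^{-r}$.

Let a real nonconstant affine function map $K$ onto an interval $I$. By Brunn's concavity theorem, the image of Lebesgue measure on $K$ has density at least
$$c\,|I|^{-d}\operatorname{dist}(v,\partial I)^{d-1},\qquad v\in I.\tag{A.2}$$

By the Korkin–Zolotarev theorem, a monic polynomial $Q$ of degree $n$ satisfies
$$\int_{-1}^1|Q(v)|\,dv\ge2^{1-n}.\tag{A.3}$$

**The ball.** Let $\operatorname{proj}_l$ be the orthogonal projection onto $\mathcal P_l\ominus\mathcal P_{l-1}$ on the unit ball. The Gegenbauer polynomial $C_l^{d/2}(a\cdot x)$ lies in this space for every unit vector $a$, so $\operatorname{proj}_l$ is ridge-preserving [14, 15]. If $\chi$ is smooth, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$, then the means $\sum_l\chi(l/k)\operatorname{proj}_l$ are uniformly bounded in $L_q$, $1\le q\le\infty$; see [4, Chapter 11] and [10, Section 2.3].

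**Functions of one complex variable.** A holomorphic function with positive real part in the disc is outer and has finite radial limits almost everywhere. Smirnov's maximum principle states that the product of a bounded holomorphic function and an outer function is bounded by the essential supremum of the modulus of its boundary values [9, Chapter II]. For starlike functions and the kernel theorem, see [16].

We also use the following form of the two-constants theorem. Let $\kappa=\pi/(2\beta)$ and $t,n>0$. Let $g$ be bounded and continuous in $S_\beta$ and holomorphic inside, with $|g(z)|\le M(1+|z|/t)^N$ on $\partial S_\beta$. Suppose that $|g|\le Me^{-n}$ either on $\partial S_\beta\cap\{|z|\ge\rho\}$, where $\rho\ge t$, or on $\partial S_\beta\cap\{|z|\le\rho\}$, where $\rho\le t$. Then
$$|g(t)|\le C(N,\beta)\,M\exp\Big(-\frac n2\min\Big(\frac t\rho,\frac\rho t\Big)^\kappa\Big).\tag{A.4}$$
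This follows from the Poisson inequality
$$\log|g(t)|\le\frac1\pi\sum_\pm\int_0^\infty\log\big|g(tu^{1/\kappa}e^{\pm i\beta})\big|\,\frac{du}{1+u^2}$$
and the bound $\frac2\pi\arctan v\ge v/2$ for $0\le v\le1$.

**Hyperbolic polynomials.** By Gårding's theorem [8], the polynomial $D$ of an $m$-hyperbolic body is hyperbolic with respect to every point of the cone $\{w>h(\xi)\}$. Hence it has no zeros in the tube $\Omega$ over this cone. A function that is holomorphic and polynomially bounded in $\Omega$ has the form $\langle\mu,e^{-\langle\ell,\cdot\rangle}\rangle$, where $\mu$ is a tempered distribution supported in the dual cone $\mathcal C$. Its boundary value on $i\mathbb R^{d+1}$ is the Fourier transform of $\mu$ [17].

**Numerical range.** Let $A$ be an operator in a finite-dimensional Hilbert space, with numerical range $W(A)=\{(Af,f):\|f\|=1\}$. By the theorem of Crouzeix and Palencia [3], every function $g$ holomorphic near $W(A)$ satisfies
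$$\|g(A)\|\le(1+\sqrt2)\max_{W(A)}|g|.\tag{A.5}$$
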